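# Pareto Fronts of Bi-Objective MDPs: A Short Proof for Ordered Breakpoints and a Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract**—Luo, Li, and Pappas describe the optimal tradeoff between two long-run average costs in a Markov decision process (MDP) as a convex polygonal line. Its corners come from stationary deterministic policies, its slopes are the breakpoints of the Lagrangian problem, and its edges come from mixing neighboring corners. We give a short, self-contained proof in their setting: countably many states, finitely many actions, a bounded resource cost, a performance cost with finite sublevel sets, and one irreducible positive recurrent policy of finite cost. As in their definition, the breakpoints must form an increasing sequence. We consider points of finite cost, and an infinite polygon may carry one additional limit point. We also show that the ordering of the breakpoints cannot be dropped: under the other assumptions alone, the front can be a parabola. The ordering is automatic for finite models and for models with a reset action whose saving grows without bound. Finally, we describe the front when the ordering fails.

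## I. Introduction

A sensor that reports more often gives its receiver a better estimate, but it spends more energy and bandwidth. The best achievable pairs of resource use and performance form a Pareto front, whose slope measures what one more unit of communication is worth.

Luo, Li, and Pappas [1] study this front for average-cost MDPs with countably many states and unbounded costs. Their Theorem 1 says that the front is convex and strictly decreasing. Their Theorem 2, the main result, says that it is piecewise linear and identifies its corners, its slopes, and the policies on its edges. The proofs use ten lemmas and three propositions, including an imported optimality equation, an induction on value iteration, and an alternating renewal process. This raises a question: *how little is needed to prove the theorem, and exactly when is it true?*

### A. Main Contributions

We work with finite-cost points and with the standing assumption of [1], restated as Assumption 1. It asks for finite sublevel sets of the performance cost and one irreducible positive recurrent policy of finite cost.

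*1) A Short Proof:* The main theorem of [1] is stated in terms of a list $\lambda_1<\lambda_2<\cdots$ of all breakpoints. We prove it whenever this list exists (Theorem 2). A deterministic policy that is optimal between two consecutive breakpoints remains optimal at both. Neighboring policies therefore share a supporting line, and one coin toss fills the segment between them. This gives corners, slopes, and mixing at once. We also prove the existence of the deterministic policies, so the only imported facts are textbook properties of Markov chains.

*2) The Limits of the Theorem:* Read as a claim under Assumption 1 alone, the theorem is false, so it cannot be proved at that strength. Proposition 1 gives a two-action model whose front is a parabola. Moreover, an infinite polygon may have a limit point that lies on no edge (Remark 1). Proposition 2 shows that the list does exist for finite models and under a reset condition. That condition covers the communication model of [1] with a capped age, whenever that model satisfies Assumption 1.

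*3) The Front in General:* Under Assumption 1 alone, the front consists of possibly degenerate segments with deterministic endpoints, together with at most two extreme points (Theorem 3). This result is not used to prove Theorem 2.

### B. Organization of the Paper

Section II discusses earlier work, and Section III fixes the formulations. Section IV states and proves the main results. Section V examines the ordering of the breakpoints, and Section VI concludes. The Appendix proves Theorem 3.

## II. Literature Overview

### A. Average-Cost and Constrained MDPs

The existence of an optimal stationary deterministic policy under Assumption 1 is due to Cavazos-Cadena [2]. Our Lemma 1 is that result, and its proof is a compressed form of the vanishing-discount method of Sennott [3] and Schäl [4]. Comparing optimal policies at two multipliers, as in (8), goes back at least to Beutler and Ross [5] and Sennott [6]. The compactness argument in the Appendix is in the spirit of Borkar [7].

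### B. Multi-Objective MDPs

Tracing a convex front by weighted sums is classical [8], and the initial coin toss appears in [1]. The closest later proofs concern finite models. Luo and Pappas [9] treat unichain MDPs with any number of objectives through the polytope of occupancy measures. Sun and Pappas [10] treat a communicating model. They write the Lagrangian value as a minimum of finitely many affine functions, which is also our argument for the finite case of Proposition 2, and obtain mixtures from a linear program and Carathéodory's theorem. Both papers cite the scalar existence theorem.

For a particular countable model, Chakravorty and Mahajan [11] derive a piecewise linear tradeoff from the structure of threshold policies. Main and Randour [12] show that payoff sets of finite MDPs need not be polytopes when general payoff functions are allowed.

The ingredients of our main proof are thus known. The simplification is that they suffice by themselves, with no occupancy polytope, value iteration, unichain hypothesis, or prior analysis of the constrained problem. We have not found Proposition 1, the reset criterion, or Theorem 3 in the literature.

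## III. Problem Formulations

### A. Pareto Formulation

Consider an MDP $(\mathcal S,\mathcal U,P,c,f)$ with $\mathcal S$ countable and $\mathcal U$ finite. The costs $c,f:\mathcal S\times\mathcal U\to[0,\infty)$ measure performance and resource use, and $f$ is bounded. We write $P_uh(s)=\sum_{s'}P_{s,s'}(u)h(s')$.

Policies may be randomized and history-dependent, and $\Pi_{\mathrm D}$ denotes the stationary deterministic ones. Fix an initial state. The *value* of a policy $\pi$ is $v(\pi)=(F(\pi),\mathcal J(\pi))$, where

$$
F(\pi)=\limsup_{T\to\infty}\frac1T\,\mathbb E^\pi\sum_{t=1}^Tf(S_t,U_t),\qquad
\mathcal J(\pi)=\limsup_{T\to\infty}\frac1T\,\mathbb E^\pi\sum_{t=1}^Tc(S_t,U_t).\tag{1}
$$

**Definition 1.** A policy is *Pareto-optimal* if no policy is at least as good in both coordinates and better in one. The *front* $\mathcal C$ is the set of finite values of Pareto-optimal policies. The *value of communication* $\eta(F)$ is the absolute right-hand slope of $\mathcal C$ at abscissa $F$.

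To *mix* $\pi$ and $\pi'$ with weight $\theta$, toss a coin once and follow $\pi$ forever with probability $\theta$, and $\pi'$ otherwise. Since $\limsup$ is subadditive, the mixture $\pi_\theta$ satisfies, coordinatewise,

$$
v(\pi_\theta)\le\theta v(\pi)+(1-\theta)v(\pi').\tag{2}
$$

### B. Constrained Formulation

Let $\mathcal J^*_\beta=\inf\{\mathcal J(\pi):F(\pi)\le\beta\}$. A feasible policy attaining this infimum is *constrained-optimal*. Put $\bar\beta=\inf\{\beta\ge0:\mathcal J^*_\beta=\mathcal J^*_\infty\}$.

### C. Lagrangian Formulation

For $\lambda>0$, let $\mathcal L^\lambda=\inf_\pi\{\mathcal J(\pi)+\lambda F(\pi)\}$. A policy attaining this infimum is *$\lambda$-optimal*. Such a policy is Pareto-optimal when $\mathcal L^\lambda<\infty$, because both weights are positive.

## IV. Pareto Analysis

### A. Model and Assumptions

Let $\mathcal S(r)=\{s:\min_uc(s,u)\le r\}$.

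**Assumption 1.** Every $\mathcal S(r)$ is finite. Some stationary policy $\sigma$, possibly randomized, makes $\mathcal S$ a single positive recurrent class and has $\mathcal J(\sigma)<\infty$.

We use two standard facts about countable Markov chains [13], [14, App. C].

- **(M1)** The averages $\frac1T\sum_{t\le T}\Pr(S_t=s)$ converge for every $s$.
- **(M2)** From any state of a positive recurrent class, the expected average of a nonnegative cost equals its mean under the invariant law of the class. If this mean is finite, so is the expected cost of passage between any two states of the class.

### B. Overview of the Main Results

**Theorem 1.** *If $\beta\in[0,\bar\beta]$ and $\mathcal J^*_\beta<\infty$, then every constrained-optimal policy is Pareto-optimal and has $F=\beta$. The front is strictly decreasing and lies on the graph of the convex function $\beta\mapsto\mathcal J^*_\beta$.*

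Finiteness excludes only those budgets at which every feasible policy has infinite cost.

Under Assumption 1, Lemma 2 below supplies a $\lambda$-optimal policy $\pi^\lambda\in\Pi_{\mathrm D}$ for each $\lambda>0$. Denote its value by $p^\lambda=(F^\lambda,\mathcal J^\lambda)$.

**Definition 2.** A multiplier $\lambda>0$ is a *breakpoint* if $F^{\lambda-\epsilon}>F^{\lambda+\epsilon}$ for all small $\epsilon>0$. The set $\Lambda$ of breakpoints is *ordered* if it can be listed as a sequence $\lambda_1<\lambda_2<\cdots$, which may be empty, finite, or infinite. We put $\lambda_0=0$, and $\lambda_{N+1}=\infty$ if $|\Lambda|=N<\infty$.

In [1, Def. 8], this listing is part of the definition of $\Lambda$.

**Theorem 2.** *Let Assumption 1 hold, and let $\Lambda$ be ordered.*

*i) On each interval $(\lambda_i,\lambda_{i+1})$, the value $p^\lambda$ is a constant $p_i=(F_i,\mathcal J_i)$. The front is the polygonal line through $p_0,p_1,\ldots$, together with at most one point of abscissa $\lim_iF_i$ if $\Lambda$ is infinite. For all small $\epsilon>0$, the ends $p_{i-1}$ and $p_i$ of the $i$-th edge are attained by the deterministic policies $\pi^{\lambda_i-\epsilon}$ and $\pi^{\lambda_i+\epsilon}$.*

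*ii) For $F_i\le F<F_{i-1}$, we have $\eta(F)=\lambda_i$.*

*iii) Mixing these two policies with weight $\theta\in[0,1]$ attains $\theta p_{i-1}+(1-\theta)p_i$.*

### C. Implications of the Main Results

Under these hypotheses, a budget $\beta\in[F_i,F_{i-1}]$ is met optimally by the mixture with weight $\theta=(\beta-F_i)/(F_{i-1}-F_i)$. The two policies need not share a recurrent state. When they do, Remark 2 recovers the repeated randomization of [1] and its coefficient.

**Remark 1.** The extra point in part i) can occur. Let the state move from $n\ge1$ to $n+1$ or to $1$ with equal probability, whatever the action $u\in\{0,1\}$. Put $f=u$ and $c=n(2-u)$. It is $\lambda$-optimal to choose $u=1$ exactly when $n>\lambda$, so $\Lambda=\{1,2,\ldots\}$. The corners converge to $(0,4)$, the value of always choosing $u=0$. This point is on the front but on no edge.

### D. Proof of Theorem 1

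The function $\mathcal J^*_\beta$ is nonincreasing. Applying (2) to nearly optimal policies shows that it is convex. If it takes the same finite value at $\beta'<\beta$, it is therefore constant from $\beta'$ on, and $\bar\beta\le\beta'$.

Now let $\beta\le\bar\beta$ and $\mathcal J^*_\beta<\infty$. By the preceding observation, every policy with $F<\beta$ has $\mathcal J>\mathcal J^*_\beta$. Every policy with $F=\beta$ has $\mathcal J\ge\mathcal J^*_\beta$. Hence a constrained-optimal policy has value $(\beta,\mathcal J^*_\beta)$ and is not dominated.

Finally, a point $(x,y)\in\mathcal C$ has $y=\mathcal J^*_x$, since otherwise it would be dominated. No point of $\mathcal C$ dominates another, so $\mathcal C$ is strictly decreasing. ∎

### E. Proof of Theorem 2

For $f\equiv0$, the theorem says that some stationary deterministic policy is average-optimal. Every proof must therefore contain or cite this fact, and we prove it first.

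**Lemma 1.** *Let Assumption 1 hold, and let $\ell=c+b$ with $b\ge0$ bounded. Let $g$ be the infimum, over all policies and initial states, of the average cost of $\ell$ in the sense of (1). Then $g<\infty$, and some $d\in\Pi_{\mathrm D}$ attains $g$ from every initial state.*

*Proof:* The policy $\sigma$ shows that $g<\infty$. By (M2), the expected $\ell$-cost $W_z(s)$ of reaching $z$ from $s$ under $\sigma$ is finite.

For $a\in(0,1)$, let $V_a(s)$ be the infimum of $\mathbb E\sum_{t\ge1}a^{t-1}\ell(S_t,U_t)$ over policies started at $s$. Put $m_a=\inf_sV_a(s)$ and $h_a=V_a-m_a\ge0$. For any policy, $1-a$ times its discounted cost is a weighted mean of its expected $T$-stage averages. The weights $(1-a)^2Ta^{T-1}$ sum to one, and each tends to zero as $a\uparrow1$. Hence $m_a<\infty$ and

$$
\limsup_{a\uparrow1}\,(1-a)m_a\le g.\tag{3}
$$

Splitting off the first stage gives $V_a\ge\min_u\{\ell(\cdot,u)+aP_uV_a\}$, that is,

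$$
(1-a)m_a+h_a(s)\ge\min_u\{\ell(s,u)+aP_uh_a(s)\}.\tag{4}
$$

Take $a$ so close to $1$ that $(1-a)m_a\le g+1$, and pick $z$ with $h_a(z)\le1$. By (4), $z$ lies in the finite set $\mathcal S(g+2)$. Following $\sigma$ until $z$ is reached shows that $V_a(s)\le W_z(s)+V_a(z)$. Thus

$$
h_a(s)\le H(s):=1+\max_{z\in\mathcal S(g+2)}W_z(s)<\infty.\tag{5}
$$

Let $h=\liminf_nh_{a_n}$ for a sequence $a_n\uparrow1$, so that $0\le h\le H$. Since $\mathcal U$ is finite, (3), (4), and Fatou's lemma give

$$
g+h(s)\ge\min_u\{\ell(s,u)+P_uh(s)\}.\tag{6}
$$

Let $d(s)$ attain this minimum. Iterating (6) and using $h\ge0$ bounds the expected $T$-stage cost of $d$ from $s$ by $Tg+h(s)$. ∎

The objectives in (1) are two separate upper limits, so a short check is needed before Lemma 1 applies to their weighted sum.

**Lemma 2.** *Under Assumption 1, for each $\lambda>0$ some $\pi^\lambda\in\Pi_{\mathrm D}$ is $\lambda$-optimal from every initial state. The number $\mathcal L^\lambda$ is finite and does not depend on that state.*

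*Proof:* Apply Lemma 1 with $b=\lambda f$, and put $\pi^\lambda=d$. By subadditivity, every policy has $\mathcal J+\lambda F\ge g$. Equality holds for $d$ provided that its expected averages of $f$ converge.

Its expected averages of $c$ are bounded by some constant $C$. Hence the laws $\frac1T\sum_{t\le T}\Pr(S_t=\cdot)$ put mass at most $C/r$ outside the finite set $\mathcal S(r)$. They converge pointwise by (M1), and therefore in total variation. Since $f$ is bounded, its averages converge. ∎

The rest is plane geometry. Every finite value $(x,y)$ of a policy satisfies

$$
y+\lambda x\ge\mathcal J^\lambda+\lambda F^\lambda\qquad\text{for all }\lambda>0.\tag{7}
$$

*Step 1: Corners.* For $\lambda<\kappa$, apply (7) to $p^\kappa$ at $\lambda$ and to $p^\lambda$ at $\kappa$. This gives

$$
\lambda(F^\lambda-F^\kappa)\le\mathcal J^\kappa-\mathcal J^\lambda\le\kappa(F^\lambda-F^\kappa).\tag{8}
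$$

Thus $F^\lambda$ is nonincreasing, $\mathcal J^\lambda$ is nondecreasing, and $\mathcal J^\lambda$ is constant wherever $F^\lambda$ is. The multipliers outside $\Lambda$ are exactly those near which $F^\lambda$ is constant. Hence $p^\lambda$ equals a constant $p_i$ on $(\lambda_i,\lambda_{i+1})$, and $F_i<F_{i-1}$. Also, $\Lambda$ is closed in $(0,\infty)$, so an infinite list must tend to infinity.

Inequality (8) holds for any choice of optimal policies. Consequently, neither $\Lambda$ nor the $p_i$ depend on that choice.

*Step 2: Edges.* Let $\lambda$ tend to $\lambda_i$ from each side in (7). Both $p_{i-1}$ and $p_i$ are then seen to minimize $y+\lambda_ix$ over all values. The segment between them therefore has slope $-\lambda_i$, and no value lies below its line. By (2), the mixture with weight $\theta$ has value at most $\theta p_{i-1}+(1-\theta)p_i$. It cannot lie below the line, so equality holds. The mixture is thus $\lambda_i$-optimal, and hence Pareto-optimal.

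*Step 3: No other points.* The polygon is now contained in $\mathcal C$, and $\mathcal C$ has at most one point at each abscissa. Let $(x,y)$ be a finite value. If $x>F_0$, letting $\lambda\downarrow0$ in (7) gives $y\ge\mathcal J_0$, so $p_0$ dominates it. If $x<\inf_iF_i$, letting $\lambda\to\infty$ gives $y=\infty$, which is impossible. The only abscissa not accounted for is $\lim_iF_i$, when $\Lambda$ is infinite. This proves all three parts. ∎

**Remark 2.** Suppose that a state $z$ is positive recurrent under both $\pi^{\lambda_i-\epsilon}$ and $\pi^{\lambda_i+\epsilon}$, with mean return times $\tau_1$ and $\tau_0$. As in [1], one may toss the coin again at every visit to $z$.

The points $p_j$ do not depend on the initial state, since $\mathcal L^\lambda=\mathcal J_j+\lambda F_j$ on an interval and $\mathcal L^\lambda$ does not. A cycle from $z$ therefore has mean length $\theta\tau_1+(1-\theta)\tau_0$ and mean cost vector $\theta\tau_1p_{i-1}+(1-\theta)\tau_0p_i$. By the renewal-reward theorem [15, Thm. 3.6.1], the value from $z$ is the ratio of these means:

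$$
\alpha p_{i-1}+(1-\alpha)p_i,\qquad\alpha=\frac{\theta\tau_1}{\theta\tau_1+(1-\theta)\tau_0}.
$$

From another initial state, first follow $\sigma$ to $z$. This has finite expected cost, so neither average increases, and Pareto optimality gives equality.

## V. The Ordering of the Breakpoints

### A. A Strictly Convex Front

The appendix of [1] argues that $\mathcal L^\lambda$ is always piecewise linear. It carries this property through infinite sums and through the limit of value iteration, but neither operation preserves it. The conclusion itself fails.

**Proposition 1.** *There is an MDP satisfying Assumption 1, with $\mathcal U=\{0,1\}$ and $f(s,u)=u$, whose front is $\{(x,\,2+(1-x)^2):0\le x\le1\}$.*

*Proof:* The states are the finite binary words, and the initial state is the empty word. Action $u$ moves $w$ to $wu$ or to the empty word, each with probability $1/2$. For $w=u_1\cdots u_n$, put $x_w=\sum_{k\le n}u_k2^{-k}$ and

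$$
c(w,u)=n+2+u\,(2x_w+2^{-n-1}-2).
$$

Then $n\le c(w,u)\le n+2$, so every $\mathcal S(r)$ is finite. Choosing actions uniformly gives an irreducible positive recurrent chain with finite average cost. Thus Assumption 1 holds.

A policy $d\in\Pi_{\mathrm D}$ visits the prefixes of one infinite word $u_1u_2\cdots$, and every infinite word arises in this way. The prefix of length $n$ has invariant probability $2^{-n-1}$. Hence $F(d)=\sum_ku_k2^{-k}=:x$, which can be any number in $[0,1]$. Moreover,

$$
2^{-n-1}c(w,u)=(n+2)2^{-n-1}+(1-x_{wu})^2-(1-x_w)^2.
$$

The sum over the prefixes telescopes and gives $\mathcal J(d)=3+(1-x)^2-1$. So the deterministic values fill the parabola.

By Lemma 2, for $0<\lambda\le2$ we have $F^\lambda=1-\lambda/2$ and $\mathcal L^\lambda=2+\lambda-\lambda^2/4$. In (7), take $\lambda=2(1-x)$, or let $\lambda\downarrow0$ if $x=1$. It follows that no value lies below the parabola, which is therefore the front. ∎

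Here $F^\lambda$ has no jumps, $\Lambda=(0,2]$, and the front contains no segment.

### B. A Sufficient Condition

**Proposition 2.** *Let Assumption 1 hold. If $\mathcal S$ is finite, then $\Lambda$ is finite. More generally, $\Lambda$ is ordered if there are an action $u^*$ and a nonempty finite set $B\subseteq\mathcal S$ such that, for every $u\ne u^*$:*

*a) $P_{s,s'}(u^*)\le P_{s,s'}(u)$ for all $s$ and all $s'\notin B$;*

*b) for each $r$, only finitely many $s$ satisfy $c(s,u)-c(s,u^*)\le r$.*

*Proof:* If $\mathcal S$ is finite, so is $\Pi_{\mathrm D}$. The monotone function $F^\lambda$ then takes finitely many values and has finitely many breakpoints.

In the general case, fix $M>0$. The bound $H$ in (5) increases with $b$, so the bound for $b=Mf$ serves for all $\lambda\le M$. Suppose that $\pi^\lambda(s)=u\ne u^*$. Then $P_uh(s)<\infty$ by (6), and a) gives $P_{u^*}h(s)\le P_uh(s)+\max_BH$. Since $u$ attains the minimum in (6),

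$$
c(s,u)-c(s,u^*)\le M\sup f+\max_BH.
$$

By b), all the policies $\pi^\lambda$ with $\lambda\le M$ choose $u^*$ outside one finite set. There are only finitely many such policies, so $\Lambda\cap(0,M)$ is finite. ∎

**Remark 3.** Consider the communication model of [1], with drop probability $p_f<1$ and increasing, unbounded persistence costs. Let the state record the source symbol, the last delivered symbol, the age capped at a finite value, and the duration $\delta$ that the error would have if nothing were delivered in the current slot. The cap is needed for $\mathcal S(r)$ to be finite. It loses nothing if the receiver's estimate eventually stops changing with the age.

Let $u^*$ be transmission, and let $B=\{\delta\le1\}$. A failed transmission acts like silence and a successful one leads into $B$, which gives a). The expected one-stage saving from transmitting tends to infinity with $\delta$, which gives b). Hence Theorem 2 applies whenever this model satisfies Assumption 1.

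### C. The Front Without Ordering

By (8), the one-sided limits $p^{\lambda\pm}$ and $p^{0+}$ exist and are finite. The limit $p^\infty=\lim_{\lambda\to\infty}p^\lambda$ also exists, but its ordinate may be infinite.

**Theorem 3.** *Under Assumption 1, the front is the union of the segments $[p^{\lambda+},p^{\lambda-}]$ for $\lambda>0$, the point $p^{0+}$, and the point $p^\infty$ if it is finite. Each $p^{\lambda\pm}$, as well as $p^{0+}$, is attained by a stationary deterministic policy. The segment with index $\lambda$ is a single point or has slope $-\lambda$, and it is realized by mixing the policies at its ends.*

*Proof:* See the Appendix. ∎

In particular, the front has no gaps, and the extra point in Theorem 2 is the limit of the corners. It is present exactly when that limit is finite.

## VI. Concluding Remarks

Under Assumption 1 and with ordered breakpoints, the polygonal structure of the front follows from the existence of deterministic Lagrangian optima and a supporting-line argument. The ordering is a real hypothesis. It holds for finite models and under the reset condition of Proposition 2, but Assumption 1 alone allows a strictly convex front. The deterministic endpoints, the identification of slopes with multipliers, and the mixing of two policies survive without it, in the form given by Theorem 3.

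## Appendix: Proof of Theorem 3

We use one more standard fact [13]: every invariant law of a countable chain is a mixture of the invariant laws of its positive recurrent classes.

Let $K\subset\mathbb R^2$ be the set of points satisfying (7). By Lemma 2, it contains every finite value from every initial state. Let $p=(\bar x,\bar y)=\lim_np^{\kappa_n}$ be finite, where $\kappa_n$ tends strictly monotonically to $\lambda\in[0,\infty]$.

*Step 1: The point $p$ is extreme.* Suppose that $\lambda<\infty$. Passing to the limit in (7) shows that $p$ minimizes $y+\lambda x$ on $K$. Any other minimizer $(x,y)$ satisfies $y+\lambda x\le\mathcal J^{\kappa_n}+\lambda F^{\kappa_n}$. Subtracting this from (7) at $\kappa_n$ gives $(\kappa_n-\lambda)(x-F^{\kappa_n})\ge0$. So all minimizers have $x\ge\bar x$ if $\kappa_n\downarrow\lambda$, and all have $x\le\bar x$ if $\kappa_n\uparrow\lambda$.

If $\lambda=\infty$, then $F^{\kappa_n}\ge\bar x$. Thus (7) gives $x\ge\bar x$ on $K$, and $y\ge\bar y$ when $x=\bar x$.

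In every case, no point of $K$ dominates $p$, and the following holds:

**(E)** A random point of $K$ with mean abscissa $\bar x$ and mean ordinate at most $\bar y$ equals $p$ almost surely.

*Step 2: A recurrent class has value $p$.* Let $\nu_n$ be the limiting law of $\pi^{\kappa_n}$ from the proof of Lemma 2. It is invariant, and its $f$-mean is $F^{\kappa_n}$. By Fatou's lemma, its $c$-mean is at most $\mathcal J^{\kappa_n}$. These means are bounded, so the $\nu_n$ are tight.

Pass to a subsequence along which $\nu_n\to\nu$ in total variation and, for each $s$, the action $\pi^{\kappa_n}(s)$ is eventually a constant $d(s)$. Then $\nu$ is invariant under $d$, with $f$-mean $\bar x$ and $c$-mean at most $\bar y$.

Decompose $\nu$ over the positive recurrent classes of $d$. By (M2), the mean costs of each class in this mixture form a point of $K$. By (E), some class $R$ has mean costs $p$. Following $\sigma$ to a fixed state of $R$ and then using $d$ gives a value at most $p$, and hence equal to $p$. So $p\in\mathcal C$.

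*Step 3: A stationary deterministic policy attains $p$ if $\lambda<\infty$.* Put $e(s,u)=0$ if $s\in R$ and $u=d(s)$, and $e(s,u)=1$ otherwise. Apply Lemma 1 with $b=\lambda f+e$. Using $d$ inside $R$ shows that $g\le\bar y+\lambda\bar x$.

Let $d'$ be the policy given by the lemma. As in Lemma 2, it has a limiting law $\nu'$, which is invariant. Writing $\bar e$ for its $e$-mean, we have

$$
\mathcal J(d')+\lambda F(d')+\bar e=g\le\bar y+\lambda\bar x\le\mathcal J(d')+\lambda F(d').
$$

Thus $\bar e=0$, and equality holds throughout. The law $\nu'$ is carried by states of $R$ at which $d'=d$, so it is the invariant law of $R$. Hence $F(d')=\bar x$, and then $\mathcal J(d')=\bar y$.

*Step 4: Assembling the front.* For $\lambda>0$, both $p^{\lambda+}$ and $p^{\lambda-}$ minimize $y+\lambda x$ on $K$. The mixing argument of Section IV-E therefore puts the segment between them on the front. Since $F^\lambda$ is monotone, these segments cover every abscissa strictly between $F^\infty$ and $F^{0+}$.

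By Step 1, a finite value with $x\ge F^{0+}$ equals $p^{0+}$ or is dominated by it. For a finite value with $x\le F^\infty$, letting $\lambda\to\infty$ in (7) gives $x=F^\infty$ and $y\ge\mathcal J^\infty$. In that case $p^\infty$ is finite, and the value equals $p^\infty$ or is dominated by it. ∎
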